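# A TIGHT BOUND ON THE NUMBER OF GAUSSIAN MEASUREMENTS FOR ITERATIVE HARD THRESHOLDING WITH A LARGE KNOWN SUPPORT

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study how many noiseless measurements are needed by iterative hard thresholding with partially known support (IHT-PKS) and a constant step size. Let $k$ support indices be known and $r$ unknown, where $k\to\infty$, the signal length is $n\ge 2k$, and $r\ln^2n\le k$. For a Gaussian matrix independent of the known support and an optimized step size, recovery of all signals from all initial points has the sharp threshold
$$m=k+(1+o(1))\Big(16k^2r\ln\frac{n-k}{r}\Big)^{1/3}.$$
If $r^2\ln n=o(k)$, the threshold is the same for the zero initial point. We also prove that no matrix chosen without knowledge of the support improves the exponent $2/3$. For every $m\times n$ matrix with $k<m\le n/2$, only an $O((m-k)^{3/2}/m)$ fraction of the known supports admit a step size that recovers all signals from all initial points, even when $r=1$.

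*Keywords*: iterative hard thresholding; partially known support; phase transition; lower bound

*MSC 2020*: 94A12, 90C26, 60B20

## 1. Introduction

Compressed sensing aims to reconstruct an $s$-sparse vector $x\in\mathbb R^n$ from $y=Ax\in\mathbb R^m$ with $m$ as small as possible. One of the simplest methods is iterative hard thresholding (IHT) [3]. Its guarantees are usually expressed through the restricted isometry property (RIP). Zhao and Luo [19] proved convergence when $\delta_{3s}<(\sqrt5-1)/2$, using an estimate that also follows from Shen and Li [13].

In some problems, such as tracking a slowly changing signal, most of the support is known beforehand [16]. Let $T_0$ be the known part, $k=|T_0|$ and $r=s-k\ge1$. Carrillo et al. [4] modified IHT so that the entries in $T_0$ are never discarded. With a step size $\mu$, this gives the IHT$^\mu$-PKS iteration
$$x^{(t+1)}=H_r^{T_0}\big(x^{(t)}+\mu A^\top(y-Ax^{(t)})\big),\tag{1.1}$$
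where $H_r^{T_0}$ keeps the entries in $T_0$ and the $r$ other entries of largest modulus. Ma, Zhang, Yang and Jiang [11] proved convergence at rate $1/2$ when $\delta_{3s-2k}(\sqrt\mu A)<(\sqrt5-1)/4$. They point out that a larger constant and a smaller order both reduce the number of measurements.

In this paper, we ask how far that reduction can go under any hypothesis, if only convergence is required. A natural benchmark is $m=k+O(r\ln(n/r))$, which modified basis pursuit attains with a Gaussian matrix. We obtain two results.

First, for Gaussian matrices with $n\ge2k$ and $r\ln^2n\le k$, we determine the required excess $m-k$, including its leading constant. With the best step size it is $(16k^2r\ln((n-k)/r))^{1/3}$. This concerns recovery from all initial points, and also recovery from zero if $r^2\ln n=o(k)$. Hence $(1+o(1))k$ measurements suffice, far fewer than the RIP condition requires, but the excess is larger than the benchmark by an unbounded factor.

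Second, consider any matrix with $n\ge2m$ that gives recovery from all initial points for half of the possible sets $T_0$. We show that it has at least $k+ck^{2/3}$ rows, for an absolute constant $c>0$. The columns need not be normalized, and the step size may depend on both $A$ and $T_0$.

The exponent has a simple explanation. Once the known coefficients are fitted, the gradient at a missed index is damped by the factor $(m-k)/m$. A false index can meanwhile acquire a coefficient of order $\sqrt{r\ln(n/r)/(m-k)}$. A larger step would compensate for the damping, but the known columns make steps above $1/2$ unstable.

Section 2 reviews related work. Section 3 presents the Gaussian threshold and Section 4 the bound for arbitrary matrices. Section 5 concludes, and the longer proofs are in the Appendix.

## 2. Related work

Table 1 lists the notation. We write "w.h.p." for "with probability tending to one", and $O_P$ for a bound in probability.

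| Notation | Definition |
|---|---|
| $d$; $N$; $L$ | $m-k$; $n-k$; $r\ln(N/r)$ |
| $\Sigma$ | The vectors with at most $r$ nonzero entries outside $T_0$ |
| $a_j$; $A_S$ | Column $j$ of $A$; the columns indexed by $S$ |
| $x_S$ | The restriction of $x$ to $S$, extended by zero when needed |
| $\mathbf 1_D$ | The indicator of $D$ |
| $\lVert\cdot\rVert$ | The Euclidean norm or the spectral norm |

Table 1. Notation.

**2.1. Basis pursuit with partially known support.** Vaswani and Lu [16] proposed minimizing $\|x_{T_0^c}\|_1$ subject to $Ax=y$. Stojnic [14] studied its phase transitions when all dimensions grow proportionally. Bandeira et al. [1] reduced the problem to ordinary compressed sensing by a projection, which we use throughout.

Suppose that $A_{T_0}$ has rank $k<m$. Let the columns of $Q$, chosen as a function of $A_{T_0}$, be an orthonormal basis of the orthogonal complement of its range. Put
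$$F=\sqrt{m/d}\;Q^\top A_{T_0^c}\in\mathbb R^{d\times N},\tag{2.1}$$
with columns $f_j$, $j\notin T_0$. Then $\sqrt{m/d}\,Q^\top y=Fx_{T_0^c}$. If $A$ has independent $\mathcal N(0,1/m)$ entries, then $F$ has independent $\mathcal N(0,1/d)$ entries. The standard theory [7] applied to $F$ gives the benchmark above.

**2.2. Iterative hard thresholding.**

**Definition 2.1** ([7])**.** The restricted isometry constant of order $q$ is $\delta_q(A)=\max_{|S|\le q}\|A_S^\top A_S-I\|$.

The conditions of [4] and [11] force $m\ge cs\ln(en/s)$; see [7, Chapter 10]. Their proofs use only supports containing $T_0$, and on these supports a Gaussian matrix has small isometry constants when $m\ge C(k+r\ln(eN/r))$ [1]. Even then, the leading constant is large. If $k/m\to\kappa\le1$, the extreme eigenvalues of $A_{T_0}^\top A_{T_0}$ tend to $(1\pm\sqrt\kappa)^2$, so the best rescaling leaves an isometry constant $2\sqrt\kappa/(1+\kappa)$. Asymptotically, the bound $(\sqrt5-1)/4$ therefore needs $m>39k$, and $(\sqrt5-1)/2$ needs $m>8k$.

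The closest work in method is that of Cartis and Thompson [5]. For ordinary IHT, they combine a descent condition with a condition excluding false fixed points; see also Beck and Eldar [2]. They obtain sufficient conditions for Gaussian matrices under proportional growth. The positive half of our theorem follows their two-step scheme, with a stronger descent inequality on $T_0$. We are not aware of earlier matching measurement bounds for (1.1).

## 3. Tight measurement bound for IHT-PKS

**3.1. The algorithm and its obstructions.** Ties in $H_r^{T_0}$ are broken by an arbitrary fixed rule, so $H_r^{T_0}$ is a nearest-point map onto $\Sigma$.

**Definition 3.1.** Given $A$, $T_0$ and $\mu>0$, *global recovery* holds if (1.1) with $y=Ax$ converges to $x$ for all $x,x^{(0)}\in\Sigma$. *Recovery from zero* holds if this is true for all $x\in\Sigma$ and $x^{(0)}=0$.

**Lemma 3.1.** *If recovery from zero holds, then*

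(a) *$A_{T_0\cup W}$ is injective whenever $|W|\le2r$;*

(b) *$\mu\|Ax\|^2\le2\|x\|^2$ for every $x\in\Sigma$.*

P r o o f. A nonzero kernel vector in (a) would be the difference of two elements of $\Sigma$ with the same measurements.

For (b), we use a two-step energy of the kind used for threshold networks in [9]:
$$V(z,z')=\tfrac12\|z-z'\|^2+\mu\langle y-Az,\,y-Az'\rangle .$$
It is symmetric. Completing the square shows that $x^{(t+1)}$ minimizes $V(x^{(t)},\cdot)$ on $\Sigma$. Hence $V(x^{(t)},x^{(t+1)})$ is nonincreasing, and its limit is $V(x,x)=0$. Therefore
$$0\le V(0,x^{(1)})\le V(0,2x)=2\|x\|^2-\mu\|Ax\|^2.\qquad\square$$

**Definition 3.2.** Let $U\subset T_0^c$, $|U|=r$, and $S=T_0\cup U$. A triple $(U,h,\tau)$ with $h\in\mathbb R^n$ is a *$\mu$-trap* if
$$A_S^\top Ah=0,\qquad \mu\|A^\top Ah\|_\infty<\tau,\qquad 1\le\|h_{S^c}\|_0\le|\{j\in U:|h_j|\ge\tau\}|.$$

**Lemma 3.2.** *If a $\mu$-trap exists, global recovery fails for every step size in $(0,\mu]$.*

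P r o o f. Let $z$ be supported on $S$ and arbitrary on $T_0$. For $j\in U$, put
$$z_j=-h_j\ \text{ if }|h_j|\ge\tau,\qquad z_j=\tau\ \text{ otherwise}.\tag{3.1}$$
By the last condition of Definition 3.2, $x=z+h$ belongs to $\Sigma$ and is not supported on $S$. For $y=Ax$, the gradient step from $z$ equals $z$ on $S$ and has modulus less than $\tau$ elsewhere. Thus $z\neq x$ is a fixed point. □

**3.2. The Gaussian threshold.** We consider the following setting, in which $m,n,r$ may depend on $k$.

**(G)** The matrix $A$ has independent $\mathcal N(0,1/m)$ entries, $T_0$ is fixed, $k\to\infty$, $n\ge2k$ and $r\ln^2n\le k$.

Define
$$d_\mu=\big(4k^2L/\mu^2\big)^{1/3}.$$
For fixed $\mu$, (G) gives $r=o(L)$, $L=o(d_\mu)$ and $d_\mu=o(k)$. The next two lemmas and the theorem are proved in the Appendix.

**Lemma 3.3.** *Assume* (G), *$d>0$ and $L/d\to0$. Then w.h.p.*

(a) *$\delta:=\delta_{3r}(F)=O(\sqrt{L/d})$;*

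(b) *$\vartheta:=\max\|F_U^\top F_D\|\le(2+o(1))\sqrt{L/d}$, where $U,D$ range over disjoint sets of size at most $r$;*

(c) *$\|Av\|^2\le(2+o(1))(\|v\|^2+\|v_{T_0}\|^2)$ for all $v$ with $\|v_{T_0^c}\|_0\le2r$.*

**Lemma 3.4.** *Assume* (G), *fix $\bar\mu>0$ and $\varepsilon\in(0,1)$, and let $2r\le d\le(1-\varepsilon)d_{\bar\mu}$. There is a constant $\mu'>\bar\mu$ such that w.h.p. a $\mu'$-trap exists. It can be chosen with $\|h_U\|=O_P(\tau\sqrt r)$.*

**Theorem 3.1.** *Assume* (G) *and fix $\varepsilon\in(0,1)$.*

(i) *Fix $\mu\in(0,1/2)$. If $m\ge k+(1+\varepsilon)d_\mu$, then w.h.p. global recovery holds.*

(ii) *Fix $\bar\mu\in(0,1/2]$. If $m\le k+(1-\varepsilon)d_{\bar\mu}$, then w.h.p. global recovery fails for all $\mu\in(0,\bar\mu]$ simultaneously. If $\bar\mu=1/2$, it fails for all $\mu>0$ simultaneously.*

(iii) *If also $r^2\ln n=o(k)$, then* (ii) *holds with recovery from zero in place of global recovery.*

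Remark 3.1. Taking $\mu$ close to $1/2$ in (i) shows that the optimized threshold is $m-k\sim d_{1/2}=(16k^2L)^{1/3}$. Since (ii) covers all step sizes at once, neither rescaling $A$ nor choosing $\mu$ as a function of $A$ can lower it.

Remark 3.2. The ratio of this excess to the benchmark $L$ is of order $(k/L)^{2/3}$. For one unknown index and $n=k^2$, IHT$^\mu$-PKS needs about $(32k^2\ln k)^{1/3}$ extra measurements. Modified basis pursuit, or ordinary IHT applied to (2.1), needs $O(\ln k)$.

## 4. Lower bound for arbitrary matrices

We now drop all distributional assumptions on $A$. The main tool says that the span of $k$ random columns usually passes close to many other columns. Both results below are proved in the Appendix.

**Lemma 4.1.** *Let $1\le k<m\le n/2$ and $0<\eta\le1$, and let the columns of $A\in\mathbb R^{m\times n}$ have norm at most one. Choose $T_0$ uniformly among the sets of size $k$. Let $E$ be the event that $A_{T_0}$ has rank $k$ and at most $3d$ indices $j\notin T_0$ satisfy $\operatorname{dist}^2(a_j,\operatorname{range}A_{T_0})\le\eta$. Then $\mathbb P(E)\le Cd/(m\eta)$ for an absolute constant $C$.*

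**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $1\le k<m\le n/2$ and $1\le r\le n-k$, and let $A\in\mathbb R^{m\times n}$ be arbitrary. The fraction of sets $T_0$ of size $k$ for which some step size gives global recovery is at most*
$$C\,\frac{(m-k)^{3/2}}{m}.$$

Remark 4.1. Success on half of the sets thus requires $m\ge k+ck^{2/3}$. By averaging, the same bound limits the success probability for a fixed $T_0$ and any random matrix with exchangeable columns. For bounded $r$ under (G), Theorem 3.1(i) matches the required excess up to a factor $O((\ln n)^{1/3})$.

Remark 4.2. A matrix designed for one set $T_0$ escapes the bound. If $A$ is block diagonal, with an identity block on $T_0$ and a Gaussian block elsewhere, then (1.1) with $\mu=1$ decouples and attains the benchmark.

## 5. Conclusion and future work

Under (G), the number of measurements needed for global recovery by IHT$^\mu$-PKS can be lowered to $k+(1+o(1))(16k^2L)^{1/3}$, and no further. For $n\ge 2m$, an excess of order $k^{2/3}$ is unavoidable for every matrix that gives global recovery for a constant fraction of the known supports.

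These results concern noiseless data, constant step sizes and worst-case signals, and they give no convergence rate. We have not proved that Theorem 3.1(iii) holds throughout (G). We also do not know whether Theorem 4.1 extends to recovery from zero, or whether its excess $k^{2/3}$ can be raised to $k^{2/3}r^{1/3}$.

## 6. Appendix

We use the following standard facts.

**(F1)** [6] Let $G$ be an $a\times b$ standard Gaussian matrix, $a\ge b$. Each of the events $\sigma_{\max}(G)>\sqrt a+\sqrt b+t$ and $\sigma_{\min}(G)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

**(F2)** [7], [17] A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/2}$. On the unit sphere of $\mathbb R^s$, the corresponding bound is $2e^{-cst^2}$.

**(F3)** [12] If $m/k\to1$ in (G), the empirical spectral distribution of $A_{T_0}^\top A_{T_0}$ converges in probability to the law $\nu$ with density $\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}$ on $(0,4)$. In particular, $\|A_{T_0}\|^2\ge4-o(1)$ w.h.p.

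When a proof splits into cases according to the size of $d$, we pass to subsequences on which one case holds.

**P r o o f of Lemma 3.3.** Part (a) follows from (F1) and a union bound over $e^{O(L)}$ supports.

For (b), it suffices to consider $|U|=|D|=r$. Let $O_U$ be an orthonormal basis of the range of $F_U$. Then $G=\sqrt d\,O_U^\top F_D$ is an $r\times r$ standard Gaussian matrix, and
$$\|F_U^\top F_D\|\le\sqrt{(1+\delta)/d}\;\|G\|.$$
There are at most $(eN/r)^{2r}=e^{2L+2r}$ pairs $(U,D)$. Apply (F1) with $t^2=4L+4r+\sqrt L$ and use $r=o(L)$.

For (c), we use a comparison in the manner of Gordon [10]. Let $\mathcal K$ consist of the $v$ with $\|v_{T_0^c}\|_0\le2r$ and $\|v\|^2+\|v_{T_0}\|^2\le1$. For $v\in\mathcal K$ and unit vectors $w\in\mathbb R^m$, put
$$X_{v,w}=\sqrt m\,\langle w,Av\rangle,\qquad Y_{v,w}=\|v\|\langle g,w\rangle+\langle g',v\rangle,$$
where $g,g'$ are independent standard Gaussian vectors. The variance of $Y_{v,w}-Y_{v',w'}$ exceeds that of $X_{v,w}-X_{v',w'}$ by
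$$(\|v\|-\|v'\|)^2+2(1-\langle w,w'\rangle)(\|v\|\|v'\|-\langle v,v'\rangle)\ge0 .$$
The Sudakov–Fernique inequality [17] therefore gives $\mathbb E\sup X\le\mathbb E\sup Y$. By the Cauchy–Schwarz inequality and (F2),
$$\mathbb E\sup Y\le\mathbb E\sqrt{\|g\|^2+\|g'_{T_0}\|^2}+\mathbb E\max_{W\subset T_0^c,\,|W|=2r}\|g'_W\|\le\sqrt{m+k}+O(\sqrt L).$$
This is at most $(\sqrt2+o(1))\sqrt m$. Since $\sup X$ is a 1-Lipschitz function of $\sqrt mA$, (F2) proves (c). □

**P r o o f of Lemma 3.4.** Given $U$ and a nonzero $w$ supported outside $T_0\cup U$, put
$$u=F_U^\dagger Fw,\qquad \rho=Fw-F_Uu .$$
Let $h=w-u$ on $T_0^c$, and choose $h_{T_0}$ so that $Ah$ is orthogonal to the range of $A_{T_0}$. Then $A^\top Ah$ vanishes on $T_0\cup U$ and equals $(d/m)F^\top\rho$ on $T_0^c$. So $(U,h,\tau)$ is a $\mu'$-trap provided that
$$|\{j:|u_j|\ge\tau\}|\ge\|w\|_0\quad\text{and}\quad \mu'\frac dm\|F^\top\rho\|_\infty<\tau.\tag{6.1}$$
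Fix $\gamma\in(0,1/2)$ with $(1+\gamma)^2(1-\varepsilon)<(1-\gamma)^2$, and let $\mu'=(1+\gamma)\bar\mu$.

*Case 1: $d\le r(\ln n)^{5/4}$.* Fix disjoint sets $U,D\subset T_0^c$ with $|U|=r$ and $|D|=q=\lceil r/2\rceil$. Take $w=\mathbf 1_D$ and $v=Fw$, and let $\tau$ be the $q$th largest of the $|u_j|$.

Given $F_U$, the vector $u$ is centered Gaussian with covariance $(q/d)(F_U^\top F_U)^{-1}$. Its unconditional law is rotation invariant, and $d/((F_U^\top F_U)^{-1})_{jj}$ has the law $\chi^2_{d-r+1}$. A rotation invariant law is determined by one marginal. Hence $u$ has the law of $\sqrt q\,g/\chi_{d-r+1}$, with an independent standard Gaussian $g\in\mathbb R^r$.

By Markov's inequality, the $q$th largest $|g_j|$ is less than $t$ with probability at most $2t$. Consequently,
$$1/\tau=O_P(\sqrt{d/r}),\qquad \|u\|=O_P(\tau\sqrt r).$$

For $l\notin U$, write $f_l=\mathbf 1_D(l)\,v/q+f_l'$. The vector $f'_l$ is centered Gaussian, has covariance at most $I/d$, and is independent of $(v,F_U)$ and hence of $\rho$. Since $\|\rho\|\le\|v\|=O_P(\sqrt q)$, a union bound gives w.h.p.
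$$\|F^\top\rho\|_\infty\le\frac{\|v\|^2}q+2\|v\|\sqrt{\frac{\ln n}d}=O_P\Big(1+\sqrt{\frac{r\ln n}d}\Big).$$
It follows that
$$\frac{d\,\|F^\top\rho\|_\infty}{m\tau}=O_P\Big(\frac{d^{3/2}r^{-1/2}+d\sqrt{\ln n}}m\Big)=O_P\Big(\frac{r(\ln n)^{15/8}}k\Big).$$
This tends to zero in probability by (G), which proves (6.1).

*Case 2: $d>r(\ln n)^{5/4}$.* Now $L/d\to0$, so Lemma 3.3 applies. Put
$$q=\lceil(1-\gamma)r\rceil,\qquad p=\Big\lfloor\frac N{2r}\Big\rfloor,\qquad \xi=2\sqrt{\frac qr\ln p},\qquad \tau_0=\xi\sqrt{\frac qd}.$$
Then $\tau_0=(2+o(1))(q/r)\sqrt{L/d}$, and $\delta=O(\tau_0)$ w.h.p.

*Step 1: two strongly correlated groups of columns.* We use a second moment calculation similar to those for large-average submatrices [15], followed by concentration as in [8].

Choose $q+r$ disjoint blocks of size $p$ in $T_0^c$. Let $D$ range over the sets with one index in each of the first $q$ blocks, and $U$ over those with one index in each of the last $r$ blocks. Condition on the columns in the first $q$ blocks, assuming that they satisfy Lemma 3.3(a). The unit vectors $v_D=F\mathbf 1_D/\|F\mathbf 1_D\|$ then satisfy, uniformly,
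$$\langle v_D,v_{D'}\rangle=\omega+o(1),\qquad \omega=|D\cap D'|/q.$$

Let $Z$ count the pairs $(D,U)$ such that $\sqrt d\langle f_j,v_D\rangle\ge\xi$ for all $j\in U$. One such inequality has probability $\pi_0=p^{-2q/r+o(1)}$. Let $\pi_{DD'}$ be the probability that it holds for both $D$ and $D'$, with the same $j$. Adding the two inequalities gives $\pi_{DD'}\le\exp(-\xi^2/(1+\omega+o(1)))$. Since $4\omega/(1+\omega)\le1+\omega$,
$$\pi_{DD'}/\pi_0^2\le p^{\frac qr\cdot\frac{4\omega}{1+\omega}+o(1)}\le p^{1+\omega q/r+o(1)}.$$
The last $r$ blocks are independent. Averaging over independent uniform $D,D'$, we obtain
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\mathbb E_{D,D'}\Big(1+\frac{\pi_{DD'}}{p\pi_0^2}\Big)^r\le2^rp^{o(r)}\,\mathbb E_{D,D'}\,p^{|D\cap D'|}\le4^rp^{o(r)}=e^{o(L)}.$$
Thus $\mathbb P(Z>0)\ge e^{-o(L)}$.

Consider the standard Gaussian matrix formed by the vectors $\sqrt d f_j$ in the last $r$ blocks. Its Frobenius distance to the set $\{Z>0\}$ is 1-Lipschitz and vanishes with probability at least $e^{-o(L)}$. By (F2), this distance has mean $o(\sqrt L)$, so it is $o(\sqrt L)=o(\xi\sqrt r)$ w.h.p. Hence w.h.p. there is a pair $(D,U)$ for which $c=F_U^\top F\mathbf 1_D$ satisfies
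$$\sum_{j\in U}(\tau_0-c_j)_+^2=o(r\tau_0^2).\tag{6.2}$$

*Step 2: control of every gradient entry.* Project the columns of $F$ outside $U$ onto the orthogonal complement of the range of $F_U$, and call the result $\widetilde F$. Since $\|\widetilde Fw\|=\min_u\|Fw-F_Uu\|$, we have $\delta_{2r}(\widetilde F)\le\delta$. Let $e$ minimize
$$\tfrac12\|\widetilde F(\mathbf 1_D-e)\|^2+(1+\gamma)\|e\|_1$$
over $r$-sparse vectors. Put $W=\operatorname{supp}(e)$ and $w=\mathbf 1_D-e$.

For $j\in W$, stationarity gives $(\widetilde F^\top\widetilde Fw)_j=(1+\gamma)\operatorname{sgn}e_j$. Hence $|((\widetilde F^\top\widetilde F-I)w)_j|\ge\gamma+|e_j|$. As $|W\cup D|\le2r$,
$$\gamma^2|W|+\|e\|^2\le\delta^2\|w\|^2\le\delta^2(\sqrt r+\|e\|)^2.$$
So $\|e\|=O(\delta\sqrt r)$, $|W|=o(r)$ and $w\ne0$. In particular $|W|<r$, so any single further coordinate of $e$ may be varied. Optimality in those coordinates yields
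$$\|F^\top\rho\|_\infty=\|\widetilde F^\top\widetilde Fw\|_\infty\le1+\gamma.\tag{6.3}$$

*Step 3: verification of (6.1).* We have $u=(F_U^\top F_U)^{-1}(c-F_U^\top Fe)$ and $\|c\|\le\delta\sqrt r$. Therefore
$$\|u-c\|=O(\delta^2\sqrt r)=o(\tau_0\sqrt r).$$
Put $\tau=(1-\gamma)\tau_0$, so that $\|u\|=O(\tau\sqrt r)$. By (6.2), the number $b$ of indices with $u_j<\tau$ is $o(r)$. The integer $b+|W|$ is therefore eventually at most $\lfloor\gamma r\rfloor=r-q$. This gives $r-b\ge q+|W|\ge\|w\|_0$.

Finally, $d\le(1-\varepsilon)d_{\bar\mu}$ implies $\bar\mu d/m\le2(1-\varepsilon)\sqrt{L/d}$. By (6.3) and the choice of $\gamma$,
$$\mu'\frac dm\|F^\top\rho\|_\infty\le2(1+\gamma)^2(1-\varepsilon)\sqrt{\frac Ld}<(2-o(1))(1-\gamma)^2\sqrt{\frac Ld}\le\tau.\qquad\square$$

**P r o o f of Theorem 3.1(i).** Work on the event of Lemma 3.3. The function $d^{3/2}/(k+d)$ is increasing and $d_\mu=o(k)$. Thus, for large $k$,
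$$\mu\frac dm(1-\delta)^2\ge\big(2(1+\varepsilon)^{3/2}-o(1)\big)\sqrt{L/d}>\vartheta.\tag{6.4}$$

Put $g^{(t)}=A^\top(y-Ax^{(t)})$ and $v=x^{(t+1)}-x^{(t)}$. On $T_0$ we have $v=\mu g^{(t)}$. On $T_0^c$, the nearest-point property gives $\|(v-\mu g^{(t)})_{T_0^c}\|\le\|\mu g^{(t)}_{T_0^c}\|$. Together these give
$$2\mu\langle g^{(t)},v\rangle\ge\|v\|^2+\|v_{T_0}\|^2.$$
By Lemma 3.3(c),
$$\|y-Ax^{(t)}\|^2-\|y-Ax^{(t+1)}\|^2=2\langle g^{(t)},v\rangle-\|Av\|^2\ge\Big(\frac1\mu-2-o(1)\Big)\|v\|^2 .$$
Since $\mu<1/2$, the residuals are bounded and $x^{(t+1)}-x^{(t)}\to0$. The iterates are bounded because every $A_{T_0\cup U}$ with $|U|=r$ is almost surely injective.

Let $z$ be a limit point. Pass to a subsequence tending to $z$ along which the next iteration selects the same set $U$ of size $r$. Put $S=T_0\cup U$, $h=x-z$ and $g=A^\top Ah$. In the limit,
$$\operatorname{supp}(z)\subset S,\qquad g_S=0,\qquad \mu|g_l|\le|z_j|\quad(l\notin S,\ j\in U).$$
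Choose $\Delta\subset T_0^c$ of size $r$ containing $\operatorname{supp}(x)\setminus T_0$, and let $D=\Delta\setminus U$. Since $g_{T_0}=0$, we have $g_{T_0^c}=(d/m)F^\top Fh_{T_0^c}$. Then $g_U=0$ gives $\|h_U\|\le\vartheta\|h_D\|/(1-\delta)$. Also,
$$\langle g_D,h_D\rangle=\langle g,h\rangle\ge\frac dm(1-\delta)\|h_D\|^2.$$
As $|U\setminus\Delta|=|D|$, we conclude that
$$\mu\frac dm(1-\delta)\|h_D\|\le\mu\|g_D\|\le\|z_{U\setminus\Delta}\|\le\|h_U\|\le\frac{\vartheta}{1-\delta}\|h_D\|.$$
By (6.4), $h_D=0$. Then $h_U=0$, and $g_{T_0}=0$ forces $h_{T_0}=0$. So $x$ is the only limit point. □

**P r o o f of Theorem 3.1(ii).** If $d<2r$, Lemma 3.1(a) excludes even recovery from zero, for every $\mu$. Otherwise, Lemmas 3.4 and 3.2 exclude global recovery for all $\mu\le\mu'$.

In the latter case $m/k\to1$. By (F3) and Lemma 3.1(b), w.h.p. recovery from zero fails for all $\mu$ above any given constant larger than $1/2$. When $\bar\mu=1/2$, the two ranges cover $(0,\infty)$. □

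**P r o o f of Theorem 3.1(iii).** Take the trap of Lemma 3.4, and fix $\mu''$ with $\bar\mu<\mu''<\min\{\mu',1\}$. By the preceding proof, it suffices to treat $d\ge2r$ and $\mu\le\mu''$. We choose the free entries $z_{T_0}$ in Lemma 3.2 so that the iterates starting from zero never leave the trap's support.

*Step 1: uniform spectral estimates.* For each $U$ of size $r$, let $S=T_0\cup U$ and $M=A_S^\top A_S$. Let $\lambda_1<\dots<\lambda_s$ be the eigenvalues of $M$, and let $\Pi_i$ project onto its first $i$ eigenvectors. Put $\zeta=C\sqrt{r\ln n/k}$ with $C$ large, so that $\zeta\sqrt r\to0$.

By (F1), w.h.p. $\lambda_s\le9$ for all $U$. Moreover, w.h.p., for all $U$, all $i$, all $l\notin S$ and all $v$ supported on $U$,
$$\Big\|(\Pi_i)_{UU}-\frac isI\Big\|\le\zeta,\qquad |a_l^\top A_S\Pi_iv|\le\zeta\|v\|.$$
Indeed, $\Pi_i$ is a uniformly random projection of rank $i$, so (F2) applies to $\|\Pi_iv\|^2$ for a fixed unit $v$. Given $A_S$, the variable $a_l^\top A_S\Pi_iv$ is centered Gaussian with variance at most $\lambda_s/m$. A union bound over at most $n^{r+2}$ triples $(U,i,l)$ and a $1/4$-net of at most $9^r$ unit vectors proves both estimates.

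For a function $\phi$ on $[0,\lambda_s]$, let $\overline\phi=s^{-1}\sum_i\phi(\lambda_i)$. Let $|\phi|_V$ be its supremum norm plus its total variation; this norm is submultiplicative. Summation by parts gives
$$\|\phi(M)_{UU}-\overline\phi I\|\le\zeta|\phi|_V,\qquad |a_l^\top A_S\phi(M)v|\le\zeta|\phi|_V\|v\|.\tag{6.5}$$
By (F3) and eigenvalue interlacing, the spectral distribution of $M$ tends to $\nu$ uniformly in $U$. From now on, $U$ is the set of the trap.

*Step 2: a spectral filter.* By Lemma 3.1(b), we may assume $\mu\lambda_s\le2$. Put
$$\phi_t(\lambda)=1-(1-\mu\lambda)^t,\qquad \omega_t=\min\{1,\mu t\}.$$
All estimates below are uniform in $t$ and $\mu$. On $[0,\lambda_s]$, the function $\phi_t$ takes values in $[0,2]$, has at most two monotone pieces, and satisfies $|\phi_t'|\le\mu t$. Thus $|\phi_t|_V=O(\omega_t)$. The eigenvalues in $[1/2,1]$ give $\overline{\phi_t}\ge c_0\omega_t$ for an absolute constant $c_0\in(0,1)$.

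Put $K=2/(c_0\mu'')$, and fix $\kappa>0$ with $1-\kappa>\mu''/\mu'$. Choose $b>0$ with $\nu([b,4-2b])>1-\kappa/(2K)$. W.h.p. $\lambda_s\ge4-b$, and then $|1-\mu\lambda|\le1-\mu b$ on $[b,4-2b]$. So there is a constant $R\ge1$ such that $\overline{\phi_t}\ge1-\kappa/K$ whenever $\mu t>R$.

Let $\alpha=c_0/(2R)$, let $\chi$ be the indicator of $[0,\alpha]$, and define
$$\psi=K-(K-1)\chi/\overline\chi .$$
Then $\overline\psi=1$ and $|\psi|_V=O(1)$. On $[0,\alpha]$ we have $\phi_t\le\min\{1,\mu t\alpha\}$, so
$$\beta_t:=\overline{\phi_t\psi}\ge K\overline{\phi_t}-(K-1)\min\{1,\mu t\alpha\}.$$
If $\mu t\le R$, then $\mu t\alpha\le c_0\omega_t/2$, which gives $\beta_t\ge\omega_t/\mu''$. If $\mu t>R$, then $\beta_t\ge1-\kappa$. In both cases,
$$\beta_t\ge(1-\kappa)\max\{\omega_t,\ \mu/\mu''\}\qquad(t\ge1).\tag{6.6}$$

*Step 3: the signal and its trajectory.* Define $z_U$ by (3.1). Since $\|z_U\|=O_P(\tau\sqrt r)$, w.h.p. $\zeta\|z_U\|=o(\tau)$. By (6.5), $\psi(M)_{UU}=I+O(\zeta)$. Hence there is $v$ supported on $U$ with $(\psi(M)v)_U=z_U$ and $\|v-z_U\|=o(\tau)$. Complete $z$ by setting $z_S=\psi(M)v$, and let $x=z+h\in\Sigma$.

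We show by induction that $x^{(t)}=\phi_t(M)z_S$, extended by zero. This holds at $t=0$. Suppose it holds at $t$. Since $A_S^\top Ah=0$, the next gradient step equals
$$\phi_{t+1}(M)z_S=(\phi_{t+1}\psi)(M)v$$
on $S$. By (6.5), its restriction to $U$ differs from $\beta_{t+1}v$ by $o(\omega_{t+1}\tau)$ in norm. By (6.6), each entry in $U$ therefore has modulus at least
$$(1-\kappa-o(1))\,\mu\tau/\mu''.$$
The entry at $l\notin S$ has modulus
$$\mu\big|a_l^\top Ah+a_l^\top A_S\big((1-\phi_t)\psi\big)(M)v\big|\le(1+o(1))\,\mu\tau/\mu' ,$$
by the trap inequality and (6.5). The choice of $\kappa$ makes this strictly smaller. So $U$ is selected, completing the induction.

All iterates are supported on $S$, whereas $x$ is not. Hence recovery from zero fails. □

**P r o o f of Lemma 4.1.** Draw the indices $i_0,\dots,i_{k-1}$ of $T_0$ successively. After $t$ draws, let $R_t$ be the set of undrawn indices, $n_t=n-t>m$ and $d_t=m-t$. Let $b_{j,t}$ be the component of $a_j$ orthogonal to the drawn columns, and put
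$$J_t=\{j\in R_t:\|b_{j,t}\|^2>\eta\}.$$
For $i,j\in J_t$, let $c_t(i,j)$ be the squared cosine of the angle between $b_{i,t}$ and $b_{j,t}$. For all other pairs, let $c_t(i,j)=0$. We estimate from both sides the sum of
$$X_t=\frac1{n_t}\sum_jc_t(i_t,j),\qquad 0\le t<k.$$

*Step 1: on $E$ the sum is usually large.* Call time $t$ regular if the drawn columns are independent and $|J_t|\ge n_t-3d_t$. On $E$ every time is regular, because distances only decrease and hence $|R_t\setminus J_t|\le3d+k-t\le3d_t$.

At a regular time, put $w_j=b_{j,t}/\|b_{j,t}\|$ and $G=\sum_{j\in J_t}w_jw_j^\top$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in J_t}\frac1{w_i^\top Gw_i}\le\sum_{i\in J_t}w_i^\top G^\dagger w_i=\operatorname{rank}G\le d_t.$$
Let $\mathbb E_t$ denote expectation given the first $t$ draws. Using $1-e^{-X}\ge X/(1+X)$ and the Cauchy–Schwarz inequality again,
$$\mathbb E_t(1-e^{-X_t})\ge\frac1{n_t}\sum_{i\in J_t}\frac1{1+n_t/(w_i^\top Gw_i)}\ge\frac{(|J_t|/n_t)^2}{1+d_t}\ge\frac1{1+d_t}-\frac6m.$$
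So $\mathbb E_te^{-X_t}\le e^{12/m}d_t/(d_t+1)$ at regular times. Regularity of time $t$ depends only on the first $t$ draws. Successive conditioning therefore gives
$$\mathbb E\Big[\mathbf 1_E\exp\Big(-\sum_tX_t\Big)\Big]\le e^{12}\,\frac{d+1}{m+1}.\tag{6.7}$$

*Step 2: the sum is rarely large.* Put $\Lambda_{j,t}=\sum_{t'<t}c_{t'}(i_{t'},j)$ and $\Lambda=1+\ln(1/\eta)$. We have
$$\|b_{j,t+1}\|^2\le e^{-c_t(i_t,j)}\|b_{j,t}\|^2 .$$
Thus $\Lambda_{j,t}<\ln(1/\eta)$ for $j\in J_t$. The quantity $\Lambda_{j,t}$ increases only when $j\in J_t$, and then by at most one. Hence $0\le\Lambda_{j,t}\le\Lambda$ always.

Let $\Phi_t$ be the mean of $\Lambda_{j,t}$ over $j\in R_t$. Then
$$\Phi_{t+1}=\Phi_t+Y_t+\frac{n_tX_t-c_t(i_t,i_t)}{n_t-1}\ge\Phi_t+Y_t+X_t-\frac1m,\qquad Y_t=\frac{\Phi_t-\Lambda_{i_t,t}}{n_t-1}.$$
Summing gives $\sum_tX_t\le\Lambda+1-\sum_tY_t$. The $Y_t$ are martingale differences with $|Y_t|\le\Lambda/m$. By Chebyshev's inequality, $\sum_tX_t>\Lambda+2$ has probability at most $\Lambda^2/m$. Combining this with (6.7),
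$$\mathbb P(E)\le\frac{\Lambda^2}m+e^{\Lambda+14}\,\frac{d+1}{m+1}\le\frac{Cd}{m\eta}.\qquad\square$$

**P r o o f of Theorem 4.1.** We may assume $A\ne0$. Rescaling $A$ only rescales the step sizes, so let $\max_j\|a_j\|=1$. Suppose global recovery holds for $T_0$ and some $\mu$. By Lemma 3.1, $A_{T_0}$ has rank $k$, $2r\le d$ and $\mu\le2$. We show that $T_0$ belongs to the event $E$ of Lemma 4.1 with $\eta=1/(8\sqrt{2d})$.

Fix $W\subset T_0^c$ with $|W|=r-1$. Let $b_j$ be the component of $a_j$ orthogonal to the range of $A_{T_0\cup W}$, and let $\sigma_j=\|b_j\|$. By Lemma 3.1(a), $\sigma_j>0$ for $j\notin T_0\cup W$. For distinct $i,j\notin T_0\cup W$, put
$$u=\langle b_i,b_j\rangle/\sigma_j^2,\qquad \rho=b_i-ub_j.$$
There is $h$ supported on $T_0\cup W\cup\{i,j\}$ with $h_i=1$, $h_j=-u$ and $Ah=\rho$. By Lemma 3.2, $(W\cup\{j\},h,|u|)$ is not a $\mu$-trap. Therefore
$$|u|\le2\max_l|\langle b_l,\rho\rangle|.\tag{6.8}$$

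We use (6.8) twice. Since $\|\rho\|\le1$, it first gives $|u|\le2$. As the pair was arbitrary, $|\langle b_l,b_j\rangle|\le2\sigma_j^2$ for all $l$ and $j$; the remaining cases $l=j$, $b_l=0$ and $b_j=0$ are immediate. Substituting this bound back into (6.8) gives
$$|u|\le4\sigma_i^2+4|u|\sigma_j^2.$$

Let $J=\{j\notin T_0\cup W:\sigma_j^2\le\eta\}$. Since $\eta\le1/8$, distinct $i,j\in J$ satisfy $|u|\le8\sigma_i^2$, and hence
$$\frac{|\langle b_i,b_j\rangle|}{\sigma_i\sigma_j}\le8\sigma_i\sigma_j\le\frac1{\sqrt{2d}}.$$
The Gram matrix of the unit vectors $b_j/\sigma_j$, $j\in J$, has trace $|J|$ and rank at most $d$. Comparing its trace and Frobenius norm, as in Welch's bound [18], gives
$$\frac{|J|^2}d\le|J|+\frac{|J|^2}{2d},$$
so $|J|\le2d$.

Every $j\notin T_0$ with $\operatorname{dist}^2(a_j,\operatorname{range}A_{T_0})\le\eta$ lies in $J\cup W$, which has at most $3d$ elements. Thus $T_0$ belongs to $E$. By Lemma 4.1, the fraction of such sets is at most $Cd/(m\eta)=O(d^{3/2}/m)$. □
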